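\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\comp}{\mathbb{C}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\calt}{\circlearrowright}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\st}{{\ast}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Free Multiplicative Subordination in Several Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

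\begin{abstract}
Arizmendi and Hasebe showed that subordination by a fixed law $\sigma$ is a homomorphism for the free multiplicative convolution of probability measures. Keeping $\sigma$ a scalar law in one variable, we extend this result and its composition rule to the joint moments of noncommuting tuples, with values in any unital algebra. When $\sigma$ is a probability measure on the unit circle, both identities hold for the full $*$-distributions of bounded, not necessarily normal, operators. We also prove a converse. Apart from the zero map, subordination gives all homomorphisms of scalar joint distributions that are defined for every number of variables and commute with linear changes of variables. Such a subordination map preserves distributions of bounded selfadjoint tuples exactly when $\sigma$ is a compactly supported probability measure on $[0,\infty)$, and those of unitary tuples exactly when $\sigma$ is a probability measure on the circle.
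\end{abstract}

Mathematics Subject Classification 2020: 46L54

Keywords: Free subordination, Belinschi-Nica semigroup, joint distribution, operator-valued free probability

\tableofcontents

\section{Introduction}

In \cite{AH16}, Arizmendi and Hasebe studied the map $\B_\sigma$ given by Biane's subordination relation \cite{Bi98}
\begin{equation}\label{sub0}
\sigma\boxtimes\mu=\sigma\calt\B_\sigma(\mu).
\end{equation}
Here $\boxtimes$ and $\calt$ are the free and monotone multiplicative convolutions, and the measures live either on $\R_+=[0,\infty)$, with $\sigma\neq\delta_0$, or on the unit circle $\tor$. Their main theorem consists of the identities
\begin{align}
\B_\sigma(\mu\boxtimes\nu)&=\B_\sigma(\mu)\boxtimes\B_\sigma(\nu),\label{hom}\\
\B_{\sigma_1}\circ\B_{\sigma_2}&=\B_{\sigma_2\calt\sigma_1}.\label{comp}
\end{align}
The law $\bm\sigma_t=\frac{t}{1+t}\delta_0+\frac1{1+t}\delta_{1+t}$ produces the map $\B_t(\mu)=(\mu^{\boxplus(1+t)})^{\uplus\frac1{1+t}}$ of Belinschi and Nica \cite{BN08}. The case of an arbitrary measure $\mu$ on $\R$, left open in \cite{AH16}, was settled by Arizmendi, Hasebe and Kitagawa \cite[Theorem 1.4]{AHK}.

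These results concern one scalar-valued variable. For $k$-tuples, $\mu\boxtimes\nu$ is the joint distribution of $(x_1y_1,\dots,x_ky_k)$ with $x$ free from $y$, and this operation is no longer commutative. In that setting Belinschi and Nica proved (\ref{hom}) for the family $\B_t$ \cite[Theorem 4.11]{BN09}; see also \cite{BN08b,CENPW}. Additive subordination distributions were developed for tuples by Nica \cite{N09} and for operator-valued variables by Liu \cite{Liu}. Operator-valued $S$-transforms and multiplicative subordination functions, for variables with invertible means, are studied in \cite{D06,BSTV,ER}.

In this paper we prove (\ref{hom}) and (\ref{comp}) for operator-valued tuples, and we show that the resulting maps are the only homomorphisms of their kind. Let $\cB$ be a unital complex algebra, let $\cD_\cB(k)$ be the set of $\cB$-valued distributions of $k$-tuples in the sense of moments, and put $\cD(k)=\cD_\comp(k)$. The parameter $\sigma$ may be any element of $\cD(1)$, that is, any unital linear functional on $\comp[X]$.

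Let $(M,E)$ be a $\cB$-probability space and let $\cB\subset A\subset M$ be a subalgebra. We call $s\in M$ a \emph{$\sigma$-companion} of $A$ if $s$ commutes with $\cB$ and
\begin{enumerate}[\rm(C1)]
\item $E(sw)=E(ws)=E(w)$ for all $w\in M$;
\item $E(a_0p_1(s)a_1\cdots p_n(s)a_n)=0$ whenever $a_j\in A\cap\ker E$ and $p_j\in\ker\sigma$ for all $j$.
\end{enumerate}
If $(x_1,\dots,x_k)\in A^k$ has distribution $\mu$, we define
\begin{equation}\label{def}
\B_\sigma(\mu):=\text{the distribution of }(sx_1,\dots,sx_k).
\end{equation}

\begin{theorem}\label{main1}
Let $\cB$ be a unital complex algebra, $k\geq1$ and $\sigma,\sigma_1,\sigma_2\in\cD(1)$. Then (\ref{def}) defines a self-map of $\cD_\cB(k)$, and (\ref{hom}) and (\ref{comp}) hold on all of $\cD_\cB(k)$. Moreover, the $\eta$-series (see Section \ref{secdist}) satisfy
\begin{equation}\label{sub}
\eta_{\sigma\boxtimes\mu}=\eta_\sigma\circ\eta_{\B_\sigma(\mu)}.
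\end{equation}
\end{theorem}

No condition on the means is needed. For $k=1$ and $\cB=\comp$, (\ref{sub}) is the relation (\ref{sub0}).

On the circle the identities survive when adjoints are allowed in the moments. For a $C^*$-algebra $\cB$, let $\cD^*_\cB(k)$ be the set of $\cB$-valued $*$-distributions of $k$-tuples of bounded operators.

\begin{theorem}\label{main2}
Let $\cB$ be a unital $C^*$-algebra and $k\geq1$.
\begin{enumerate}[\rm(1)]
\item For probability measures $\sigma$ on $\tor$, the maps $\B_\sigma$ lift to self-maps of $\cD_\cB^*(k)$ which satisfy (\ref{hom}) and (\ref{comp}) and preserve the $*$-distributions of unitary tuples.
\item If $\sigma$ is a compactly supported probability measure on $\R_+$, then the map $\B_\sigma$ on $\cD_\cB(k)$ preserves the distributions of bounded selfadjoint tuples, and also those of bounded positive tuples.
\end{enumerate}
\end{theorem}

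We turn to the converse, for $\cB=\comp$. A \emph{transformation} $T$ is a sequence of maps $T\colon\cD(k)\to\cD(k)$, $k\geq1$. If $\mu$ is the distribution of $(x_1,\dots,x_k)$ and $C$ is a complex $l\times k$ matrix, let $C\mu$ be the distribution of $(\sum_jC_{ij}x_j)_{i=1}^l$. We call $T$ \emph{equivariant} if $T(C\mu)=C\,T(\mu)$ for all $C$ and $\mu$.

\begin{theorem}\label{main3}
An equivariant transformation $T$ satisfies
$$
T(\mu\boxtimes\nu)=T(\mu)\boxtimes T(\nu),\qquad \mu,\nu\in\cD(k),\quad k\geq1,
$$
if and only if either $T$ sends everything to the distribution of the zero tuple, or $T=\B_\sigma$ for some $\sigma\in\cD(1)$. The functional $\sigma$ is unique.
\end{theorem}

We assume neither continuity nor any particular form of $T$. The statement is false if only $k=1$ is considered (Example \ref{onevar}). Our last result shows that positivity singles out the half-line and the circle, the two settings of \cite{AH16}.

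\begin{theorem}\label{main4}
Let $\sigma\in\cD(1)$, and consider $\B_\sigma$ on $\cD(k)$ for all $k\geq1$.
\begin{enumerate}[\rm(1)]
\item $\B_\sigma$ preserves the distributions of bounded selfadjoint tuples if and only if $\sigma$ is given by a compactly supported probability measure on $\R_+$.
\item $\B_\sigma$ preserves the distributions of unitary tuples if and only if $\sigma$ is given by a probability measure on $\tor$.
\end{enumerate}
\end{theorem}

We work with moments throughout, so variables without moments, which \cite{AH16,AHK} allow when $k=1$ and $\cB=\comp$, are not treated. The same $\sigma$ is used for all coordinates, and this restriction cannot simply be dropped (Example \ref{different}).

Conditions (C1) and (C2) are an instance of conditional freeness \cite{BLS96}. We realize them on Lenczewski's s-free product space \cite{L07,L08}, whose operator-valued version appears in \cite{Liu}. The identity (\ref{hom}) comes from a conjugation by a companion, which changes neither distributions nor freeness. Theorem \ref{main3} is proved by linearizing $T$ at the unit of $\boxtimes$.

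Section \ref{sec2} fixes the terminology. Section \ref{sec3} contains the proofs of Theorems \ref{main1} and \ref{main2}, followed by examples. Theorems \ref{main3} and \ref{main4} are proved in Section \ref{sec4}.

\section{Preliminaries}\label{sec2}

\subsection{Distributions and multiplicative convolutions}\label{secdist}

A \emph{$\cB$-probability space} $(A,E)$ is an algebra $A\supset\cB$ with the same unit and a $\cB$-bimodule map $E\colon A\to\cB$ fixing $\cB$. Elements of $\ker E$ are called \emph{centered}. Two subalgebras containing $\cB$ are \emph{free} if every alternating product of their centered elements is centered.

The \emph{distribution} of a tuple $x=(x_1,\dots,x_k)$ is the family of moments $E(x_{i_1}b_1x_{i_2}\cdots b_{n-1}x_{i_n})$, $b_j\in\cB$. If $x$ and $y$ lie in free subalgebras and have distributions $\mu$ and $\nu$, then $\mu\boxtimes\nu$ is the distribution of $(x_iy_i)_i$. We write $\delta_{\mathbf0}$ and $\delta_\one$ for the distributions of $(0,\dots,0)$ and $(1,\dots,1)$.

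By the \emph{$C^*$-case} we mean that $\cB\subset A$ are $C^*$-algebras and $E$ is positive. Bounded and unitary tuples are always taken in such a space. The \emph{$*$-distribution} of $x$ is the distribution of $(x_1,\dots,x_k,x_1^*,\dots,x_k^*)$. On $\cD_\cB^*(k)$, the operation $\boxtimes$ is defined by the $*$-distribution of $(x_iy_i)_i$, where $x$ and $y$ lie in free $*$-subalgebras.

Let $z_1,\dots,z_k$ be noncommuting indeterminates which commute with $A$. We use the formal series
$$
\psi_\mu=\sum_{n\geq1}E\big[(z_1x_1+\dots+z_kx_k)^n\big],\qquad \eta_\mu=\psi_\mu(1+\psi_\mu)^{-1}.
$$
For $\sigma_1,\sigma_2\in\cD(1)$, the monotone convolution is defined by $\eta_{\sigma_2\calt\sigma_1}=\eta_{\sigma_2}\circ\eta_{\sigma_1}$ \cite{B05}. For $\sigma\in\cD(1)$ and $\mu\in\cD_\cB(k)$, we denote by $\sigma\boxtimes\mu$ the distribution of $(\hat sx_i)_i$, where $\hat s$ commutes with $\cB$, is free from $x$, and satisfies $E(\hat s^n)=\sigma(X^n)$. A compactly supported probability measure on $\R$ or $\tor$ is identified with its moment functional. The set of probability measures on $\tor$ is denoted by $\cP(\tor)$.

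\subsection{Free products of bimodules}

We recall Voiculescu's construction \cite{V85,V95}. A \emph{pointed bimodule} is a direct sum of $\cB$-bimodules $\cH=\cB\xi\oplus\cH^\circ$, where $\cB\xi$ is a copy of $\cB$ with unit $\xi$. Let $P$ be the projection onto $\cB\xi$. The right $\cB$-linear maps on $\cH$, which we call \emph{operators}, form a $\cB$-probability space with $Pw\xi=E(w)\xi$. Every $(A,E)$ acts on a pointed bimodule with the same expectation: take $\cH=A$ and $\cH^\circ=\ker E$.

The free product of two pointed bimodules is $\cH_1*\cH_2=\cB\xi\oplus\cF_1\oplus\cF_2$. Here $\cF_j$ is the direct sum of the alternating tensor products over $\cB$ of $\cH_1^\circ$ and $\cH_2^\circ$ that begin with $\cH_j^\circ$. An operator $w$ on $\cH_j$ acts as $w\otimes1$ on
$$
\cH_1*\cH_2=\cH_j\otimes(\cB\xi\oplus\cF_{3-j}).
$$
The two actions preserve expectations and have free ranges.

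In the $C^*$-case one starts from the Hilbert bimodule $L^2(A,E)$, completes all sums and tensor products, and uses adjointable operators. The actions are then $*$-homomorphisms, and all regroupings of tensor factors below are unitary.

\subsection{Free cumulants}

Let $\cB=\comp$. For a nonempty word $w=i_1\cdots i_n$, let $\kappa_\mu(w)$ be the free cumulant of $(x_{i_1},\dots,x_{i_n})$. For a noncrossing partition $\pi\in NC(n)$, let $\kappa_{\mu,\pi}(w)$ be the product of the cumulants of the subwords given by the blocks of $\pi$.

We use the following facts from \cite[Lectures 9, 11, 14]{NS06}. Cumulants are multilinear, they determine $\mu$, and they can be prescribed arbitrarily. The moment corresponding to $w$ is $\sum_{\pi}\kappa_{\mu,\pi}(w)$. Finally,
\begin{equation}\label{krew}
\kappa_{\mu\boxtimes\nu}(w)=\sum_{\pi\in NC(n)}\kappa_{\mu,\pi}(w)\,\kappa_{\nu,K(\pi)}(w),
\end{equation}
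where the Kreweras complement $K(\pi)$ has $n+1-|\pi|$ blocks.

\section{The main results: Homomorphism property}\label{sec3}

\subsection{Companions}\label{secmodel}

We also need unital functionals $\sigma$ on $\comp[X,X^{-1}]$. For these, a $\sigma$-companion is required to be invertible and to satisfy (C2) for Laurent polynomials. It is then also a companion for the restriction of $\sigma$ to $\comp[X]$. The following discussion covers both cases.

\begin{lemma}\label{unique}
If $s$ is a $\sigma$-companion of $A$, then the expectations
$$
E\big(p_0(s)a_0p_1(s)\cdots a_np_{n+1}(s)\big),\qquad a_j\in A,
$$
are determined by $\sigma$ and the distribution of $(a_0,\dots,a_n)$. They depend polynomially on the moments of $\sigma$.
\end{lemma}
\begin{proof}
By (C1), the outer factors may be replaced by $p_0(1)$ and $p_{n+1}(1)$. This settles $n=0$. For $n\geq1$, write $a_j=a_j^\circ+E(a_j)$ and $p_j=p_j^\circ+\sigma(p_j)$ in the remaining product and expand. The fully centered term vanishes by (C2). Since $s$ commutes with $\cB$, every other term has the original form with a smaller $n$, and with entries in the algebra generated by $\cB$ and the $a_j$. Induction finishes the proof.
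\end{proof}

To construct a companion, let $A$ act on a pointed bimodule $\cH$. Let $S$ be an operator with distribution $\sigma$ on a pointed vector space $\cK=\comp\Omega\oplus\cK^\circ$. For instance, $S$ can be multiplication by $X$ on the (Laurent) polynomials, with $\Omega=1$ and $\cK^\circ=\ker\sigma$. Put
$$
\cW=\cH^\circ\oplus(\cH^\circ\otimes\cK^\circ\otimes\cH^\circ)\oplus(\cH^\circ\otimes\cK^\circ\otimes\cH^\circ\otimes\cK^\circ\otimes\cH^\circ)\oplus\cdots,
$$
where a vector space $\cK^\circ$ is treated as the bimodule $\cK^\circ\otimes_\comp\cB$. Define
\begin{equation}\label{space}
\cH[\cK]:=\cB\xi\oplus(\cK\otimes\cW)=\cH\otimes\big(\cB\xi\oplus(\cK^\circ\otimes\cW)\big),
\end{equation}
where $\Omega\otimes\cW$ is identified with $\cW$. Both expressions are the sum of $\cB\xi$ and all alternating tensor products of $\cH^\circ$ and $\cK^\circ$ that end with $\cH^\circ$.

Let $s=1\oplus(S\otimes1)$ in the first description, and let $a\in A$ act as $a\otimes1$ in the second. This action preserves $E$. The operator $s$ commutes with $\cB$ and satisfies $s\xi=\xi$ and $Ps=P$, which gives (C1). For centered $a_j$ and $p_j\in\ker\sigma$ we have
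$$
a_0p_1(s)a_1\cdots p_n(s)a_n\xi=a_0\xi\otimes p_1(S)\Omega\otimes a_1\xi\otimes\cdots\otimes p_n(S)\Omega\otimes a_n\xi,
$$
which gives (C2). Together with Lemma \ref{unique}, this shows that (\ref{def}) is well defined.

The next lemma rests on a regrouping of tensor factors. Regroupings of this type are used for additive convolutions by Jekel and Liu \cite{JL}.

\begin{lemma}\label{freeprod}
Let $A_j$ act on $\cH_j$, and let $s_j$ be its $\sigma$-companion on $\cH_j[\cK]$, $j=1,2$. Let all these operators act on $\cF=\cH_1[\cK]*\cH_2[\cK]$. Then $s_1$ and $s_2$ satisfy (C1) for all operators $w$ on $\cF$, and $s_2s_1$ is a $\sigma$-companion of the algebra $A$ generated by $A_1$ and $A_2$.
\end{lemma}
\begin{proof}
We have $\cF=\cB\xi\oplus\cF_1\oplus\cF_2$ with $\cF_j=\cK\otimes\cW_j\otimes(\cB\xi\oplus\cF_{3-j})$. The operator $s_j$ acts as $S$ on the leading factor $\cK$ of $\cF_j$, and as the identity on $\cB\xi\oplus\cF_{3-j}$. Hence $s:=s_2s_1$ fixes $\xi$ and acts as $S$ on the leading factor of both $\cF_1$ and $\cF_2$. In particular $s_1,s_2$ and $s$ satisfy (C1).

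Expanding each $\cK\otimes\cW_j$, we see that $\cF_1\oplus\cF_2$ is the direct sum of all tensor products of $\cH_1^\circ,\cH_2^\circ,\cK^\circ$ in which neighbouring factors are of different types and the last factor is not $\cK^\circ$. Each such product occurs once, because a factor $\cK^\circ$ must be grouped with its right neighbour. If a tensor does not begin with $\cH_j^\circ$, a centered $a\in A_j$ puts $a\xi$ in front of it. If a tensor begins with $\cH_1^\circ$ or $\cH_2^\circ$ and $\sigma(p)=0$, then $p(s)$ puts $p(S)\Omega$ in front of it.

By freeness, $A\cap\ker E$ is spanned by alternating products of centered elements of $A_1$ and $A_2$. Substitute such products for the $a_j$ in (C2). By the two rules above, the resulting operator sends $\xi$ into $\cF_1\oplus\cF_2$, so its expectation is zero.
\end{proof}

We also need the standard model of monotone multiplicative convolution \cite{B05,F06}, in the following form.

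\begin{lemma}\label{mono}
Let $(y_i)_i$ be operators on a pointed bimodule $\cH$, with distribution $\nu$. On $\cH\otimes\cK$, pointed by $\xi\otimes\Omega$, put $S'=P\otimes S+(1-P)\otimes1$. Then both $(S'(y_i\otimes1))_i$ and $((y_i\otimes1)S')_i$ have $\eta$-series $\eta_\sigma\circ\eta_\nu$.
\end{lemma}
\begin{proof}
Put $Y=\sum_iz_iy_i$ and $\theta=\sum_{n\geq0}E[Y((1-P)Y)^n]$. Insert $1=P+(1-P)$ between the factors of $Y^n$ and use $E(wPw')=E(w)E(w')$. This gives $\psi_\nu=\sum_{m\geq1}\theta^m$, so $\theta=\eta_\nu$.

Now expand every $S'$ in the moments of either tuple. The outermost $S'$ contributes only through $P\otimes S$, and the terms with $m$ factors $P\otimes S$ add up to $\sigma(X^m)\theta^m$. Thus the $\psi$-series is $\psi_\sigma\circ\eta_\nu$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}

We begin with (\ref{hom}). Extend $\sigma$ in any way to a linear functional on $\comp[X,X^{-1}]$, so that the companions become invertible. Let $x\in A_1^k$ and $y\in A_2^k$ have distributions $\mu$ and $\nu$, and work on the space $\cF$ of Lemma \ref{freeprod}. The algebras $M_j$ generated by $A_j$ and $s_j^{\pm1}$, $j=1,2$, are free.

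The automorphism $w\mapsto s_2ws_2^{-1}$ fixes $\cB$ pointwise, preserves $E$ by (C1), and maps $M_2$ onto itself. Consequently $s_2M_1s_2^{-1}$ is free from $M_2$. The tuples
$$
\tilde x_i=s_2(s_1x_i)s_2^{-1},\qquad \tilde y_i=s_2y_i
$$
are therefore free, with distributions $\B_\sigma(\mu)$ and $\B_\sigma(\nu)$. Their products are
\begin{equation}\label{key}
\tilde x_i\tilde y_i=(s_2s_1)\,x_iy_i,\qquad i=1,\dots,k.
\end{equation}
The tuple on the left has distribution $\B_\sigma(\mu)\boxtimes\B_\sigma(\nu)$. By Lemma \ref{freeprod}, the tuple on the right has distribution $\B_\sigma(\mu\boxtimes\nu)$. This proves (\ref{hom}).

For (\ref{comp}), let $x$ act on $\cH$ and let $S_j$ on $\cK_j$ have distribution $\sigma_j$. Apply the construction twice, first with $S_2$ and then with $S_1$, and now call the companions $s_2$ and $s_1$. Then $\B_{\sigma_1}(\B_{\sigma_2}(\mu))$ is the distribution of $(s_1s_2x_i)_i$ on $(\cH[\cK_2])[\cK_1]$. In this space the first factor $\cH^\circ$ is preceded by $\cK_1\otimes\cK_2$, and two consecutive factors $\cH^\circ$ are separated by
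$$
(\Omega_1\otimes\cK_2^\circ)\oplus(\cK_1^\circ\otimes\cK_2)=(\cK_1\otimes\cK_2)^\circ.
$$
So the space is $\cH[\cK_1\otimes\cK_2]$, with the same action of the $x_i$.

Both companions fix $\xi$. On the leading factor $\cK_1\otimes\cK_2$, the operator $s_1$ acts as $S_1\otimes1$. The operator $s_2$ fixes the tensors beginning with $\cK_1^\circ$, so it acts as $S_2'=P_1\otimes S_2+(1-P_1)\otimes1$, where $P_1$ is the projection onto $\comp\Omega_1$. Hence $s_1s_2$ is the companion built from $(S_1\otimes1)S_2'$. By Lemma \ref{mono} this operator has distribution $\sigma_2\calt\sigma_1$, and (\ref{comp}) follows.

For (\ref{sub}), let $\hat s$ be the action of $S$ on the free product $\cH*(\cK\otimes\cB)$. Splitting off a final factor $\cK^\circ$, when there is one, identifies this free product with $\cH[\cK]\otimes\cK$ (compare \cite{L07,L08}). There $x_i$ acts as $x_i\otimes1$, while $\hat s$ acts as $1\otimes S$ on $\cB\xi\otimes\cK$ and as $s\otimes1$ on $\cH[\cK]^\circ\otimes\cK$. Thus $\hat sx_i=S'(sx_i\otimes1)$, and Lemma \ref{mono} gives (\ref{sub}). \qed

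\begin{remark}\label{agree}
Let $k=1$ and $\cB=\comp$. If $\sigma(X)\neq0$, then $\eta_\sigma$ has a compositional inverse and (\ref{sub}) determines $\B_\sigma(\mu)$. For compactly supported measures our map is then the one of \cite{AH16}. By Lemma \ref{unique}, the case $\sigma(X)=0$ is the continuous extension. In the same way we recover the formula
$$
\Sigma_{\B_\sigma(\mu)}=\Sigma_\mu\circ\eta_\sigma,\qquad \mu(X)\neq0,
$$
where $\Sigma_\mu(z)=\eta_\mu^{-1}(z)/z$. It follows from (\ref{sub}) and $\Sigma_{\sigma\boxtimes\mu}=\Sigma_\sigma\Sigma_\mu$ when $\sigma(X)\ne0$, and by continuity otherwise.
\end{remark}

\subsection{Proof of Theorem \ref{main2}}

We carry out the construction of Section \ref{secmodel} with Hilbert bimodules, taking $\cK=L^2(\sigma)$ and $S$ the multiplication by the variable. Then $a\mapsto a\otimes1$ is a $*$-homomorphism, and $s=1\oplus(S\otimes1)$ is unitary, or bounded and positive, whenever $S$ is.

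(1) Regard $\sigma\in\cP(\tor)$ as a functional on Laurent polynomials. Since $s^*=s^{-1}$, Lemma \ref{unique} shows that the $*$-distribution of $(sx_i)_i$ depends only on $\sigma$ and the $*$-distribution of $x$. This defines the lift, and $sx_i$ is unitary if $x_i$ is.

In the proof of (\ref{hom}), $M_1$ and $M_2$ are now $*$-algebras, and conjugation by $s_2$ is a $*$-automorphism. So $\tilde x$ and $\tilde y$ lie in free $*$-subalgebras and have $*$-distributions $\B_\sigma(\mu)$ and $\B_\sigma(\nu)$. The operator $s_2s_1$ is a unitary companion by Lemma \ref{freeprod}. Hence (\ref{key}) gives (\ref{hom}) in $\cD^*_\cB(k)$.

In the proof of (\ref{comp}), the operator $(S_1\otimes1)S_2'$ is unitary. Its spectral measure is determined by its moments of positive order, so it is $\sigma_2\calt\sigma_1$. This gives (\ref{comp}) in $\cD^*_\cB(k)$.

(2) The operator $s^{1/2}=1\oplus(S^{1/2}\otimes1)$ commutes with $\cB$ and satisfies (C1). Therefore $(sx_i)_i$ has the same distribution as $(s^{1/2}x_is^{1/2})_i$. The latter tuple is selfadjoint, or positive, whenever $x$ is. \qed

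\subsection{Examples}

\begin{example}
Let $\cB=\comp$ and $\sigma=\bm\sigma_t$, so that $\sigma(X^m)=(1+t)^{m-1}$ for $m\geq1$. By the moment version of (\ref{krew}) \cite[Theorem 14.4]{NS06}, the moments of $\sigma\boxtimes\mu$ are $\sum_\pi(1+t)^{|\pi|-1}\kappa_{\mu,\pi}(w)$. Hence $(1+t)\psi_{\sigma\boxtimes\mu}=\psi_{\mu^{\boxplus(1+t)}}$. Since $\psi_\sigma(z)=z/(1-(1+t)z)$, the relation (\ref{sub}) becomes
$$
(1+t)\,\eta_{\B_\sigma(\mu)}=\eta_{\mu^{\boxplus(1+t)}}.
$$
Thus $\B_{\bm\sigma_t}$ is the map $\B_t$ of \cite{BN09} on every $\cD(k)$.
\end{example}

\begin{example}
Let $\sigma$ be the Haar measure on $\tor$. Then $\eta_\sigma=0$, and (\ref{sub}) carries no information. Conditions (C1) and (C2) show that the algebras $s^nAs^{-n}$, $n\in\mathbb Z$, are free copies of $A$, so $s$ implements the free shift. The lift of $\B_\sigma$ still retains the joint distribution of the elements $x_i^*x_j=(sx_i)^*(sx_j)$.
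\end{example}

\begin{example}
Let $\cB=\comp$ and $\sigma\in\cP(\tor)$. The $*$-distributions of unitary $k$-tuples are the normalized positive definite functions on the free group of rank $k$. So $\B_\sigma$ is an endomorphism of the semigroup that they form under $\boxtimes$.

The same holds for the free convolution on Voiculescu's dual unitary group \cite{V87}, which describes the entries $\sum_lu_{il}v_{lj}$ of a product of two unitary $n\times n$ matrices with $*$-free families of entries. Indeed, $(su_{ij})$ is again a unitary matrix. It remains to apply Theorem \ref{main2} to the $n^3$-tuples $(u_{il})_{i,l,j}$ and $(v_{lj})_{i,l,j}$ and to sum over $l$.
\end{example}

\begin{example}\label{different}
Let $\cB=\comp$ and $k=3$, and use the law $\delta_{c_i}$ in the $i$-th coordinate. That is, replace $x_i$ by $(P+c_i(1-P))x_i$. This multiplies the Boolean cumulant
$$
\beta_\mu(i_1\cdots i_n)=E\big(x_{i_1}(1-P)x_{i_2}\cdots(1-P)x_{i_n}\big)
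$$
by $c_{i_2}\cdots c_{i_n}$. Formula (\ref{krew}) also holds for Boolean cumulants \cite{BN08b}. For $w=123$ its left side is multiplied by $c_2c_3$, whereas the term containing $\beta_\mu(23)\beta_\nu(13)$ is multiplied by $c_3^2$. So the map is not a homomorphism if $c_2$ and $c_3$ are distinct and positive.
\end{example}

\section{The main results: Converse statements}\label{sec4}

\subsection{Equivariant transformations}

We first show that equivariance forces a universal formula, of the kind familiar from the theory of universal products \cite{S97}.

\begin{lemma}\label{poly}
Let $T$ be equivariant, and let $w$ be a word with distinct letters. Then $\kappa_{T(\mu)}(w)$ is a linear combination of the monomials $\kappa_\mu(u_1)\cdots\kappa_\mu(u_r)$ in which $u_1,\dots,u_r$ together use each letter of $w$ exactly once, and no other letter. The coefficients do not depend on $\mu$ or $k$, and they are invariant under renaming the letters.
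\end{lemma}
\begin{proof}
For a tuple $(x_1,\dots,x_n)$ with distribution $\mu$, put $\Phi(x_1,\dots,x_n)=\kappa_{T(\mu)}(12\cdots n)$. By equivariance, $\Phi$ is multilinear, and $\kappa_{T(\mu)}(i_1\cdots i_n)=\Phi(x_{i_1},\dots,x_{i_n})$ for tuples of any length. So it suffices to treat $\Phi$.

Fix $i$, and divide the cumulants of $\mu\in\cD(n)$ into three families $\alpha,\beta,\gamma$, according as the letter $i$ occurs zero times, once, or at least twice. Write $\Phi=\Phi(\alpha,\beta,\gamma)$. Let $\alpha,\beta',\beta'',\gamma,\gamma',\gamma''$ be arbitrary. We can choose variables $x_i',x_i''$ and $x_j$ $(j\neq i)$ such that putting $x_i'$, $x_i''$ or $x_i'+x_i''$ in the $i$-th place gives the families
$$
(\alpha,\beta',\gamma'),\qquad(\alpha,\beta'',\gamma''),\qquad(\alpha,\beta'+\beta'',\gamma),
$$
respectively. Indeed, the expansion of each cumulant in $\gamma$ contains a cumulant that involves both $x_i'$ and $x_i''$ and occurs in no other expansion, and this one can be chosen freely. Hence
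$$
\Phi(\alpha,\beta'+\beta'',\gamma)=\Phi(\alpha,\beta',\gamma')+\Phi(\alpha,\beta'',\gamma'').
$$
So $\Phi$ is independent of $\gamma$ and additive in $\beta$. Rescaling $x_i$ shows that it is linear in $\beta$.

This holds for each $i$. Therefore $\Phi$ depends only on the finitely many cumulants of words with distinct letters, and it is affine in each of them. It is thus a polynomial. By linearity in $\beta$, each of its monomials uses the letter $i$ exactly once.
\end{proof}

\subsection{Proof of Theorem \ref{main3}}

The maps $\B_\sigma$ are equivariant because $x\mapsto sx$ is linear, and they are homomorphisms by Theorem \ref{main1}. The constant map $\delta_{\mathbf0}$ clearly has both properties. Conversely, let $T$ be an equivariant homomorphism.

\medskip\noindent\emph{Step 1: the means.}
By Lemma \ref{poly}, $\kappa_{T(\mu)}(i)=c\,\kappa_\mu(i)$ for a constant $c$. Means multiply under $\boxtimes$, so $c^2=c$. Suppose that $c=0$. For each $\pi\in NC(n)$, one of $\pi$ and $K(\pi)$ has a singleton block, since together they have $n+1$ blocks. So (\ref{krew}) gives $T(\mu)=T(\mu)\boxtimes T(\delta_\one)=\delta_{\mathbf0}$. From now on we assume $c=1$.

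Let $\cG(k)\subset\cD(k)$ consist of the distributions with all means equal to $1$. For $\mu,\nu\in\cG(k)$ and a word $w$ of length at least two, (\ref{krew}) reads
\begin{equation}\label{triang}
\kappa_{\mu\boxtimes\nu}(w)=\kappa_\mu(w)+\kappa_\nu(w)+R_w(\mu,\nu).
\end{equation}
Here $R_w$ is a sum of products of cumulants of proper subwords of length at least two, and each product involves both $\mu$ and $\nu$. By induction on the length, the only idempotent in $\cG(k)$ is $\delta_\one$. Hence $T(\delta_\one)=\delta_\one$.

\medskip\noindent\emph{Step 2: linearization.}
Call a word a \emph{list} if it has at least two letters and its letters are distinct. We take $k$ as large as needed. For a list $w$ and $\mu\in\cG(k)$, the cumulant $\kappa_{T(\mu)}(w)$ is a polynomial without constant term in the cumulants of lists, and the lists in any one monomial have disjoint sets of letters. Write its linear part as
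$$
\sum_uL_u(w)\,\kappa_\mu(u).
$$
Then $L_u(w)=0$ unless $w$ contains all letters of $u$. Moreover, $L_u(w)$ depends only on the length of $w$ and the positions of the letters of $u$ in $w$. We write $\st^m$ for a string of $m$ letters whose names are irrelevant.

Arrange the letters of a list $w$ on a circle. Choose a letter, the \emph{hinge}, and a gap not adjacent to it, the \emph{cut}. Let $p$ consist of the letters on the arc running forward from the cut to the hinge, and $q$ of those on the arc running forward from the hinge to the cut. Both include the hinge, and both are written in the order inherited from $w$. We call $(p,q)$ a \emph{splitting} of $w$. For example, the splittings of $123$ are
\begin{equation}\label{split3}
(13,12),\qquad(12,23),\qquad(23,13).
\end{equation}
For functions $f,g$ on lists, put
$$
(f\cdot g)(w)=\sum_{(p,q)}f(p)g(q),
$$
where the sum runs over the splittings of $w$.

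The bilinear part of $R_w(\mu,\nu)$ is $(\kappa_\mu\cdot\kappa_\nu)(w)$. To see this, suppose that $\pi$ has exactly one block $V$ which is not a singleton. The blocks of $K(\pi)$ are then the arcs from a point of $V$ up to, but not including, the next point of $V$. Exactly one of them is not a singleton if and only if $V$ is a proper arc, and in that case the two blocks form a splitting.

Let $u\neq v$ be lists, with indicator functions $1_u,1_v$. Let $\mu_a,\nu_b\in\cG(k)$ have cumulants $a1_u$ and $b1_v$ on words of length at least two. On lists we have
$$
\kappa_{\mu_a\boxtimes\nu_b}=a1_u+b1_v+ab\,1_u\cdot1_v,\qquad \kappa_{T(\mu_a)}=aL_u,\qquad\kappa_{T(\nu_b)}=bL_v.
$$
Comparing the coefficients of $ab$ in $T(\mu_a)\boxtimes T(\nu_b)=T(\mu_a\boxtimes\nu_b)$ gives
$$
L_u\cdot L_v=\sum_r(1_u\cdot1_v)(r)\,L_r+Q_{u,v},
$$
where $Q_{u,v}(w)$ is the coefficient of $\kappa_\mu(u)\kappa_\mu(v)$ in $\kappa_{T(\mu)}(w)$. The function $Q_{u,v}$ is symmetric in $u,v$, and it vanishes if $u$ and $v$ share a letter. If they share none, then $1_u\cdot1_v=0$.

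We also have $1_{23}\cdot1_{12}=0$ by (\ref{split3}), and $1_{i_1\cdots i_{n-1}}\cdot1_{i_{n-1}i_n}=1_{i_1\cdots i_n}$. In both cases only one ordering of the letters contains the two given subwords. We obtain
\begin{align}
L_u\cdot L_v&=L_v\cdot L_u&&\text{if $u$ and $v$ share no letter},\label{r1}\\
L_{23}\cdot L_{12}&=0,\label{r2}\\
L_{i_1\cdots i_{n-1}}\cdot L_{i_{n-1}i_n}&=L_{i_1\cdots i_n}&&\text{for }n\geq3.\label{r3}
\end{align}

\medskip\noindent\emph{Step 3: $L_u(w)=0$ unless $w$ begins and ends with letters of $u$.}
Fix a list $U$ which contains all letters of $u$, and which begins and ends with such letters. Put
$$
F_{a,b}=L_u(\st^aU\st^b),\qquad F(z,y)=\sum_{a,b\geq0}F_{a,b}z^ay^b\in\comp[[z,y]].
$$
We must show that $F$ is constant, and we may assume $F\neq0$. Let $v,V$ be copies of $u,U$ on new letters. We evaluate (\ref{r1}) on two families of lists.

First let $w=U\st^tV$ with $t\geq0$. In a contributing splitting, one arc contains the letters of $u$ and the other contains those of $v$. The arcs share only the hinge. So the complement of the arc carrying $u$ is an arc that avoids $u$ and contains a letter of $v$. It follows that the arc carrying $u$ contains all of $U$. Likewise, the other arc contains all of $V$.

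In $L_u\cdot L_v$, the cut therefore lies between the end of $V$ and the beginning of $U$. The hinge is one of the $t+2$ letters from the last letter of $U$ to the first letter of $V$. In $L_v\cdot L_u$, the cut is one of the $t+1$ gaps between $U$ and $V$, and the hinge is the last letter of $V$ or the first letter of $U$. Thus (\ref{r1}) becomes
$$
\sum_{i=0}^{t+1}F_{0,i}F_{t+1-i,0}=\sum_{i=0}^{t}\big(F_{0,i+1}F_{t-i,0}+F_{0,i}F_{t+1-i,0}\big).
$$
This says that $\sum_{i=1}^tF_{0,i}F_{t+1-i,0}=0$ for every $t$, that is,
\begin{equation}\label{F1}
\big(F(0,z)-F_{0,0}\big)\big(F(z,0)-F_{0,0}\big)=0.
\end{equation}

Next, take a list on which $L_v$ is nonzero, and two successive letters of $v$ in it. Write this list as $V_1\st^{m_0}V_2$, where $V_1$ ends with the first of these letters and $V_2$ begins with the second. Put
$$
g_m=L_v(V_1\st^mV_2),\qquad g(z)=\sum_{m\geq0}g_mz^{m+1}\neq0,
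$$
and let $w=V_1\st^tU\st^{t'}V_2$ with $t,t'\geq0$.

As before, the arc carrying $u$ contains $U$. It contains no letter of $v$ except possibly the hinge, which is one of its endpoints. So it has the form $\st^iU\st^{j}$, and the other arc gives the list $V_1\st^{t+t'+1-i-j}V_2$. In $L_u\cdot L_v$ the hinge is its right endpoint, and the range is $0\leq i\leq t$, $0\leq j\leq t'+1$. In $L_v\cdot L_u$ the hinge is its left endpoint, and the range is $0\leq i\leq t+1$, $0\leq j\leq t'$. After the common terms are cancelled, (\ref{r1}) becomes
$$
\sum_{i=0}^tF_{i,t'+1}\,g_{t-i}=\sum_{j=0}^{t'}F_{t+1,j}\,g_{t'-j}.
$$
This says that the coefficient of $z^{t+1}y^{t'+1}$ in $F(z,y)(g(z)-g(y))$ vanishes. Since $g(0)=0$, we conclude that
\begin{equation}\label{F2}
F(z,y)\big(g(z)-g(y)\big)=F(z,0)g(z)-F(0,y)g(y).
\end{equation}
Rings of formal power series over $\comp$ have no zero divisors. Putting $y=z$ in (\ref{F2}) therefore gives $F(z,0)=F(0,z)$. By (\ref{F1}) both series equal $F_{0,0}$, and then (\ref{F2}) gives $F(z,y)=F_{0,0}$.

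\medskip\noindent\emph{Step 4: the numbers $\ell_m:=L_{12}(1\st^m2)$, $m\geq0$, determine every $L_u$.}
Evaluate (\ref{r2}) on $3\st^m2\st^m1$. By Step 3, only the splitting $(3\st^m2,\,2\st^m1)$ can contribute. Hence $L_{12}(2\st^m1)^2=0$. Together with Step 3, this shows that $(\ell_m)$ determines $L_u$ for all $u$ of length two. Longer lists are handled by (\ref{r3}).

\medskip\noindent\emph{Step 5: the functions $L_u$ determine $T$.}
Let $T'$ be another equivariant homomorphism with $c=1$ and the same $L_u$. Assume inductively that $\kappa_{T(\mu)}$ and $\kappa_{T'(\mu)}$ agree on lists of length less than $n$ whenever $\mu$ has all means equal to $1$. For $\mu\in\cG(n)$ put
$$
\Delta(\mu)=\kappa_{T(\mu)}(1\cdots n)-\kappa_{T'(\mu)}(1\cdots n).
$$
By (\ref{triang}), we have $\Delta(\mu\boxtimes\nu)=\Delta(\mu)+\Delta(\nu)$.

Use the finitely many cumulants of lists on $\{1,\dots,n\}$ as coordinates, so that $\delta_\one$ is the origin. Then $\Delta$ is a polynomial without constant or linear terms. By (\ref{triang}), the map $\nu\mapsto\mu\boxtimes\nu$ is polynomial, and its Jacobian is unitriangular when the lists are ordered by length. Differentiating the additivity relation in $\nu$ at the origin shows that $d\Delta(\mu)=0$ for every $\mu$. Hence $\Delta=0$, which completes the induction.

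Setting the means equal to $1$ does not identify any two of the monomials in Lemma \ref{poly}. So $\kappa_{T(\mu)}(w)=\kappa_{T'(\mu)}(w)$ for all $\mu\in\cD(k)$ and all $w$ with distinct letters. Repeating variables is a linear change of variables, so the equality holds for all words. Thus $T=T'$.

\medskip\noindent\emph{Step 6: every sequence $(\ell_m)$ comes from exactly one $\B_\sigma$.}
Let $n=r+2$ with $r\geq0$. Take $x_2=\dots=x_{n-1}=1$, and take $x_1,x_n$ with means $1$ and with $\kappa_\mu(1n)=1$ as the only nonzero higher cumulant. By (C1) and (C2), the moment of $\B_\sigma(\mu)$ at the word $1\cdots n$ is
$$
E(x_1s^{r+1}x_n)=1+\sigma(X^{r+1}).
$$
On lists, the cumulants of $\B_\sigma(\mu)$ are the values of the function $L_{1n}$ belonging to $\B_\sigma$. So the moment-cumulant formula gives
$$
\sigma(X^{r+1})=\sum_{m=0}^r\binom rm\ell_m,\qquad r\geq0,
$$
where $(\ell_m)$ is the sequence belonging to $\B_\sigma$. This triangular system is a bijection between $\cD(1)$ and the set of all complex sequences. Choose the $\sigma$ that corresponds to the sequence of $T$. Then $T=\B_\sigma$ by Steps 4 and 5, and $\sigma$ is unique. \qed

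\begin{example}\label{onevar}
On $\cD(1)$ alone there are more homomorphisms commuting with dilations. Let $T(\mu)$ be the dilation of $\mu\boxtimes\mu$ by $1/\mu(X)$ if $\mu(X)\neq0$, and let $T(\mu)=\delta_0$ otherwise. For $\mu=\bm\sigma_t$ we have $\Sigma_\mu(z)=(1+tz)^{-1}$ and $\Sigma_{T(\mu)}(z)=(1+tz)^{-2}$. If $T$ were equal to $\B_\sigma$, Remark \ref{agree} would give $\eta_\sigma(z)=2z+tz^2$ for every $t>0$, which is impossible.
\end{example}

\subsection{Proof of Theorem \ref{main4}}

Both conditions are sufficient by Theorem \ref{main2}. For necessity, let $y$ be selfadjoint with $y^2=1$ and $E(y)=0$, and let $s$ be a $\sigma$-companion of the algebra it generates. By (C2),
\begin{equation}\label{yqy}
E(yq(s)y)=\sigma(q),\qquad q\in\comp[X].
\end{equation}

(1) Apply the hypothesis to the pair $(1,y)$. It provides bounded selfadjoint operators $Z_0,Z_1$ which, in some state $\varphi$, have the same distribution as $(s,sy)$. For a real polynomial $p$, put $q=Xp$ and $W=Z_1p(Z_0)Z_1$. By (C1) and (\ref{yqy}),
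$$
\sigma(Xp)=\varphi(W)=\int p\,d\rho,
$$
where $\rho$ is a compactly supported positive measure on $\R$, independent of $p$, with mass $\sigma(X)$. If $\sigma(X)=0$, then $\rho=0$ and $\sigma=\delta_0$.

Suppose that $\sigma(X)>0$, and put $q^\circ=q-\sigma(q)$. Then $yq(s)y=yq^\circ(s)y+\sigma(q)$, so (C1) and (C2) give
$$
0\leq\varphi(W^2)-\varphi(W)^2=E\big(yq^\circ(s)y\;s\;yq^\circ(s)y\big)=\sigma(X)\,\sigma\big((q^\circ)^2\big).
$$
In the last step we replaced the middle $s$ by $\sigma(X)$, as (C2) allows, and used $y^2=1$ and (\ref{yqy}).

Every real polynomial $f$ has the form $q^\circ+a$ with $a\in\R$. Hence $\sigma(f^2)=\sigma((q^\circ)^2)+a^2\geq0$. Also $\sigma(Xf^2)=\int f^2\,d\rho\geq0$. By Stieltjes' theorem, these two inequalities imply that $\sigma$ is given by a probability measure on $\R_+$. Its support is compact because the moments $\sigma(X^{n+1})=\int x^n\,d\rho(x)$ grow at most exponentially.

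(2) For small $\varepsilon>0$, apply the hypothesis to the unitary $u=\cos\varepsilon+\mathrm{i}y\sin\varepsilon$. It provides $\nu_\varepsilon\in\cP(\tor)$ with moments $m_n=E((su)^n)$. Expand this product. The terms with one factor $y$ vanish, and those with two are computed by (\ref{yqy}). For fixed $n\geq0$ we obtain
$$
m_n=1-\frac{\varepsilon^2}{2}\Big(n+2\sum_{r=1}^{n-1}(n-r)\sigma(X^r)\Big)+O(\varepsilon^3).
$$
Since $m_1=\cos\varepsilon$, the measure $\tau_\varepsilon(d\zeta)=|1-\zeta|^2\nu_\varepsilon(d\zeta)/(2-2\cos\varepsilon)$ belongs to $\cP(\tor)$. For $n\geq1$,
$$
\int_\tor\zeta^n\,\tau_\varepsilon(d\zeta)=\frac{2m_n-m_{n+1}-m_{n-1}}{2-2\cos\varepsilon}\longrightarrow\sigma(X^n)\qquad(\varepsilon\to0).
$$
The set $\cP(\tor)$ is weakly compact, and any limit point of $\tau_\varepsilon$ has the moments of $\sigma$. \qed

\end{document}
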